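\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newcommand{\Pp}{{\bm\Pi}_{+}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Xh}{\widehat X}
\newcommand{\Vh}{\widehat V}
\newcommand{\Lh}{\widehat\Lambda}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bound}{bound}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}
\begin{frontmatter}

\title{Attainable accuracy of projection to the semidefinite cone from a subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a subspace contains an approximation, with error $\eps$, to the projection of a symmetric matrix $A$ to the positive semidefinite cone. How accurately can the projection be recovered from that subspace? Classical a priori bounds for the Rayleigh--Ritz process give a multiple of $\eps$ that grows as spectral gaps close. We show that the gap-independent answer in the spectral norm is $(\mu\eps^2)^{1/3}$ to leading order, where $-\mu$ is the most negative eigenvalue of $A$. After $d$ block Krylov steps it becomes $(\mu\eps^2/(2d+1)^2)^{1/3}$, and no algorithm with as many rounds of matrix products, even an adaptive randomized one, gains more than a constant factor. We also find the sharp exponents for the residual bound of Goulart, Nakatsukasa and Rontsis, and for the growth of the error in restarted eigensolvers.
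\end{abstract}

\begin{keyword}
positive semidefinite cone \sep projection \sep Rayleigh--Ritz \sep a priori error bound \sep Krylov subspace
\MSC[2020] 65F15 \sep 15A45 \sep 15B48 \sep 90C22
\end{keyword}

\end{frontmatter}

\section{Introduction}

The projection $\Pp(A)$ of a symmetric matrix to the positive semidefinite cone is obtained by setting its negative eigenvalues to zero~\cite{Higham}. For large matrices, such as those met in first order methods for semidefinite programming, it is approximated from a trial subspace $\U$. This may come from an iterative eigensolver, a previous outer iteration~\cite{RGN} or a random sketch~\cite{JA}. Write
\[
 A=X-N,\qquad X=\Pp(A),\qquad \mu=\norm{N}_2,
\]
so that $X,N\succeq0$ and $XN=0$. If $P$ is the orthogonal projector onto $\U$ and $(\Lh,\Vh)$ are the positive Ritz pairs of $A$ in $\U$, the Rayleigh--Ritz approximation to $X$ is
\[
 \Xh=\Vh\Lh\Vh^T=\Pp(PAP).
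\]
Goulart, Nakatsukasa and Rontsis~\cite[Corollary 2.1]{GNR} proved that
\begin{equation}\label{eq:gnr}
 \norm{X-\Xh}_F^2\le 2\norm{A\Vh-\Vh\Lh}_F^2+\norm{\Pp(\Vh_\perp^TA\Vh_\perp)}_F^2 .
\end{equation}
This a posteriori bound is linear in the residual, like the Davis--Kahan theorem, but contains no spectral gap.

We ask the corresponding a priori question. No matrix with columns in $\U$ is closer to $X$ than $PX$, so the quality of the subspace is measured by
\[
 E=(I-P)X,\qquad \eps=\norm{E}_2,\qquad \eps_F=\norm{E}_F .
\]
The positive semidefinite matrix $PXP$ is within $\sqrt2\,\eps$ of $X$, but it cannot be formed without knowing $X$. How much of this accuracy can be attained when nothing is assumed about gaps?

Existing results do not settle this. Ritz \emph{values} have gap-independent a priori bounds~\cite{KA}. The bounds for Ritz \emph{vectors}, from Saad's theorem~\cite{Saad} to its refinements~\cite{Knyazev,SES} and versions for clusters~\cite{Ovt,AM}, divide by a gap. Jones and Anderson~\cite{JA} obtain $\norm{X-\Xh}_F\le\sqrt2\norm{(I-P)A}_F$, which is small only if $\U$ also captures $N$. The standard argument for variational inequalities~\cite{Falk}, comparing $\Xh$ with $PXP$, gives $\norm{X-\Xh}_F^2\le2\eps_F^2+2\mu\sqrt k\,\eps_F$, where $k$ is the rank of $X$. That argument is tied to the Frobenius norm, and in the spectral norm $\Pp$ has no dimension-independent Lipschitz constant~\cite{Kato}. It is also unclear whether Rayleigh--Ritz is the right method, since other extraction methods outperform it for eigenpairs~\cite{NT,Shao}.

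Our main result is that the gap can be removed, at the price of a fractional power:
\begin{equation}\label{eq:main}
 \norm{X-\Xh}_2\le(\mu\eps^2)^{1/3}+\sqrt2\,\eps .
\end{equation}
This holds for every matrix and every subspace. Both the exponent $2/3$ and the leading constant $1$ are sharp. For instance, if $\mu=1$, a subspace that contains $X$ to twelve digits yields eight, and may yield no more.

The loss cannot be avoided by changing the method. In Section~\ref{sec:krylov} we show that, with $d$ further rounds of products with $A$, the best worst-case error of any algorithm is, up to absolute constants,
\[
 \eps+\omega_d,\qquad\text{where}\quad \omega_d=\Bigl(\frac{\mu\eps^2}{(2d+1)^2}\Bigr)^{1/3},
\]
and that Rayleigh--Ritz on the block Krylov space attains it. Recovering the accuracy that the subspace already contains thus takes on the order of $\sqrt{\mu/\eps}$ rounds.

Section~\ref{sec:iter} treats three observations from the experiments in~\cite[\S4]{GNR}: the bound~\eqref{eq:gnr} oscillates above the true error, discarding some Ritz pairs improves it, and the true error decreases almost monotonically. We show that each is governed by a sharp exponent, respectively $1/3$, $1/2$ and $3/4$.

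The exponent in~\eqref{eq:main} can be guessed from the case of one positive eigenvalue $\lambda$. Its eigenvector makes an angle of about $\eps/\lambda$ with $\U$. For $\lambda\ll\mu$, Rayleigh--Ritz can magnify this angle by about $\sqrt{\mu/\lambda}$~\cite{SES}, which gives a projection error of $\eps\sqrt{\mu/\lambda}$. The error also cannot exceed $\lambda$, and the two estimates meet at $\lambda^3=\mu\eps^2$. The difficulty is to treat arbitrarily many eigenvalues, clustered in any way, with no loss in the constant.

\emph{Notation.} Matrices are real, and $\Sym^n$ is the set of symmetric $n\times n$ matrices. The norms $\norm{\cdot}_2$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms, and $|W|=(W^2)^{1/2}$. For $V$ with orthonormal columns, $[V\ V_\perp]$ is orthogonal. Throughout, $k$ is the number of positive eigenvalues of $A$. By interlacing there are at most $k$ positive Ritz values.

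\section{Main result for a given subspace}\label{sec:main}

We first describe the idea. Put $Y=PXP$ and $Z=PNP$. If $YZ$ were zero, as $XN$ is, then $\Xh=\Pp(Y-Z)$ would equal $Y$. Compression destroys this complementarity, but only slightly: since $N^{1/2}X=0$, we have $N^{1/2}PX=-N^{1/2}E$, and hence
\begin{equation}\label{eq:YZY}
 YZY=PE^TNEP\preceq\mu\,PE^TEP .
\end{equation}
It therefore suffices to bound $Y-\Pp(Y-Z)$ in terms of $YZY$. We do this along the eigenvectors of the error itself, so that eigenvectors of $A$ never have to be paired with Ritz vectors.

\begin{lemma}\label{lem:cubic}
Let $Y,Z\succeq0$ and $W=Y-\Pp(Y-Z)$. If $Wx=wx$ and $\norm{x}_2=1$, then
\[
 x^TYZYx\ \ge\ \begin{cases} w^3,& w\ge0,\\ 4|w|^3,& w<0.\end{cases}
\]
\end{lemma}

\begin{proof}
Assume $w\ne0$, and put $\alpha=x^TYx$ and $\beta=x^TZx$. The matrices $Y-W=\Pp(Y-Z)$ and $Z-W=\Pp(Z-Y)$ are positive semidefinite, so $\alpha,\beta\ge\max(w,0)$. Their product is zero, so $(Yx-wx)^T(Zx-wx)=0$, that is,
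\[
 x^TYZx=w(\alpha+\beta-w).
\]
The right side is nonzero, so $\beta>0$. By the Cauchy--Schwarz inequality,
\[
 w^2(\alpha+\beta-w)^2\le\beta\;x^TYZYx .
\]
If $w>0$, then $(\alpha+\beta-w)^2\ge\beta^2\ge\beta w$. If $w<0$, then $(\alpha+\beta-w)^2\ge(\beta+|w|)^2\ge4\beta|w|$.
\end{proof}

The matrix $W=\frac12(Y+Z-|Y-Z|)$ also appears in the Powers--St{\o}rmer type inequality $\tr W\le\tr Y^sZ^{1-s}$, $0\le s\le1$, of Audenaert et al.~\cite{Aud}; eigenvalue versions are discussed in~\cite{AS}. Lemma~\ref{lem:cubic} is an analogue of the case $s=2/3$ for individual eigenvectors, and it controls eigenvalues of both signs.

\begin{theorem}\label{thm:main}
For every $A\in\Sym^n$, every subspace $\U$ and every unitarily invariant norm,
\begin{equation}\label{eq:ui}
 \bigl\|\,|PXP-\Xh|^3\,\bigr\|\le\mu\,\norm{E^TE}.
\end{equation}
\end{theorem}

\begin{proof}
Take $Y=PXP$ and $Z=PNP$, so that $W=PXP-\Xh$, and work in an orthonormal eigenbasis of $W$. By Lemma~\ref{lem:cubic} and~\eqref{eq:YZY}, the diagonal matrix $|W|^3$ is entrywise at most the diagonal part of $\mu PE^TEP$. Neither taking the diagonal part nor multiplying by $P$ increases a unitarily invariant norm.
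\end{proof}

Adding the error of $PXP$ gives~\eqref{eq:main} in a slightly stronger form.

\begin{corollary}\label{cor:main}
For every $A\in\Sym^n$ and every subspace $\U$,
\begin{align}
 \norm{X-\Xh}_2^2&\le(\mu\eps^2)^{2/3}+2\eps^2,\label{eq:spec}\\
 \norm{X-\Xh}_F^2&\le\bigl(\tfrac{17}{16}k\bigr)^{1/3}(\mu\eps_F^2)^{2/3}+2\eps_F^2 .\label{eq:frob}
\end{align}
\end{corollary}

\begin{proof}
We have $X-\Xh=E+(W+PE^T)$. The two summands have orthogonal column spaces, and $W$ and $PE^T$ have orthogonal row spaces. Thus $\norm{X-\Xh}^2\le\norm{W}^2+2\norm{E}^2$ in both norms, and~\eqref{eq:spec} follows from~\eqref{eq:ui}.

For~\eqref{eq:frob}, let $w_i$ be the nonzero eigenvalues of $W$. Set $c_i=1$ if $w_i>0$ and $c_i=4$ otherwise. Lemma~\ref{lem:cubic} and~\eqref{eq:YZY} give $\sum c_i|w_i|^3\le\mu\eps_F^2$. As $W$ is a difference of two positive semidefinite matrices of rank at most $k$, it has at most $k$ eigenvalues of each sign. Hence $\sum c_i^{-2}\le17k/16$, and we conclude by H\"older's inequality $\sum w_i^2\le(\sum c_i^{-2})^{1/3}(\sum c_i|w_i|^3)^{2/3}$.
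\end{proof}

Neither the dimension nor the size of the positive eigenvalues enters these bounds. A $2\times2$ example shows that they are sharp.

\begin{example}\label{ex:two}
Let $A=\diag(\lambda,-\mu)$ with $\lambda,\mu>0$, and let $\U$ be spanned by $[\cos\theta\ \ \sin\theta]^T$. The subspace error, Ritz value and residual norm are
\[
 \eps=\lambda\sin\theta,\qquad \hat\lambda=\lambda\cos^2\theta-\mu\sin^2\theta,\qquad \norm{r}_2=(\lambda+\mu)\sin\theta\cos\theta .
\]
For $\lambda=\mu\tan^2\theta$ we get $\Xh=0$ and
\[
 \norm{X-\Xh}_2^3=\lambda^3=(\mu+\lambda)\eps^2 .
\]
The ratio of the two sides of~\eqref{eq:ui} is $\cos^4\theta$. Letting $\theta\to0$ shows that the constant in~\eqref{eq:ui} is sharp in every unitarily invariant norm, and so is the leading term in~\eqref{eq:spec}. A direct sum of $k$ copies shows that $17/16$ in~\eqref{eq:frob} cannot be replaced by a number below $1$. The resulting leading constant for $\norm{X-\Xh}_F$ is therefore within $1.1\%$ of the best one.
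\end{example}

\subsection{When most eigenvalues are positive}

In this case one approximates $N$ from the subspace and returns $A+\Pp(-PAP)$, as in~\cite[\S2.1]{GNR}. The error is $N-\Pp(-PAP)$, so all our results apply with $-A$ in place of $A$. Now $E=(I-P)N$ and $\mu=\norm{X}_2$. In both cases $\mu$ is the norm of the part of $A$ that is not being computed.

\section{Bounding the error after $d$ Krylov steps}\label{sec:krylov}

One may try to recover the lost accuracy by enlarging $\U$ to
\[
 \K_d=\U+A\U+\dots+A^d\U .
\]
Let $P_d$ be the orthogonal projector onto $\K_d$ and $\Xh_d=\Pp(P_dAP_d)$. Computing $\Xh_d$ takes $d+1$ block products with $A$. The number $\eps$ still refers to the original subspace $\U$.

We will construct a matrix $Y\succeq0$, with columns in $\K_d$, that is close to $X$ and nearly complementary to $N$. Lemma~\ref{lem:cubic} then applies to a small perturbation of $P_dAP_d$. To remove the perturbation we need a variant of Kato's logarithmic estimate~\cite{Kato} in which the norm of the unperturbed matrix does not appear.

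\begin{lemma}\label{lem:kato}
Let $B,F\in\Sym^n$ and $s\ge\delta>0$. If $\norm{F}_2\le\delta$ and $\norm{F\,\Pp(B)^{1/2}}_2\le\delta\sqrt s$, then
\[
 \norm{\Pp(B+F)-\Pp(B)}_2\le\delta\Bigl(4+\frac2\pi\log\frac s\delta\Bigr).
\]
\end{lemma}

\begin{proof}
Put $G=(B-itI)^{-1}$ and $G'=(B+F-itI)^{-1}$. We use
\[
 \Pp(B)=\frac B2+\frac1\pi\int_0^\infty(I-t\im G)\,dt,\qquad G'=G-GFG+GFG'FG .
\]
The integrand equals $B^2(B^2+t^2I)^{-1}$ and lies between $0$ and $I$, so replacing $B$ by $B+F$ changes the integral over $[0,\delta]$ by at most $\delta$. Also $\int_\delta^\infty t\norm{GFG'FG}_2\,dt\le\delta$. Therefore
\begin{equation}\label{eq:lin}
 \Pp(B+F)-\Pp(B)=\frac F2+\frac1\pi\int_\delta^\infty t\im(GFG)\,dt+\Delta,\qquad\norm{\Delta}_2\le\frac{2\delta}\pi .
\end{equation}
Write $B_+=\Pp(B)$. Formula~\eqref{eq:lin} also holds for $B_0=B-B_+\preceq0$ and its resolvent $G_0$, and in that case the left side has norm at most $\delta$. Subtracting the two formulas gives
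\[
 \norm{\Pp(B+F)-\Pp(B)}_2\le\delta+\frac{4\delta}\pi+\frac1\pi\int_\delta^\infty t\,\norm{GFG-G_0FG_0}_2\,dt .
\]
Now $G-G_0=(it)^{-1}B_+(B_+-itI)^{-1}$. For $x\ge0$ we have $x/|x-it|\le1$ and $\sqrt x/|x-it|\le t^{-1/2}$. By the two hypotheses, $F(G-G_0)$ and $(G-G_0)F$ have norm at most $(\delta/t)\min(1,\sqrt{s/t})$. Since $\norm{G}_2,\norm{G_0}_2\le1/t$, the last integral is at most
\[
 2\delta\int_\delta^\infty\min\bigl(1,\sqrt{s/t}\bigr)\frac{dt}t=2\delta\Bigl(2+\log\frac s\delta\Bigr).
\]
The result follows because $1+8/\pi<4$.
\end{proof}

\begin{theorem}\label{thm:krylov}
For every $A\in\Sym^n$, every subspace $\U$ with $\eps>0$ and every $d\ge0$,
\begin{equation}\label{eq:krylov}
 \norm{X-\Xh_d}_2\le\omega_d+\eps\Bigl(14+4\log\Bigl(1+\frac{\omega_d}\eps\Bigr)\Bigr).
\end{equation}
In particular, the error is at most $5\omega_d+14\eps$, and it is at most $(1+o(1))\omega_d$ as $(2d+1)^2\eps/\mu\to0$, uniformly in $A$, $\U$, $n$ and $d$.
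\end{theorem}

\begin{proof}
If $d=0$ or $\mu=0$, apply~\eqref{eq:spec} to $\K_d\supseteq\U$. Otherwise we use the classical polynomial
\[
 p(x)=\prod_{j=1}^d\Bigl(1+\frac x{\zeta_j}\Bigr),\qquad \zeta_j=\mu\sin^2\frac{j\pi}{2d+1},\qquad
 p(-\mu\sin^2\phi)=\frac{\sin((2d+1)\phi)}{(2d+1)\sin\phi}.
\]
On $[-\mu,0]$ it satisfies $|p(x)|\le1$ and $|x|^{1/2}|p(x)|\le\sqrt\mu/(2d+1)$. On $[0,\infty)$ it increases from $p(0)=1$, and
\begin{equation}\label{eq:growth}
 \sqrt\lambda\,\frac{p(\eps)}{p(\lambda)}\le\sqrt\lambda\,\frac{\zeta_1+\eps}{\zeta_1+\lambda}\le\sqrt{\zeta_1+\eps}\qquad(\lambda\ge\eps).
\end{equation}

We first construct $Y$. Work in an eigenbasis $[V\ V_\perp]$ in which $A=\diag(\Lambda,M)$, where $\Lambda$ holds the eigenvalues greater than $\eps$. (If there are none, take $Y=0$; then \eqref{eq:Y1}--\eqref{eq:Y3} below are immediate.) Put $S=\eps\Lambda^{-1}$ and $C=(I-S^2)^{1/2}$. From $\norm{(I-P)V\Lambda}_2=\norm{EV}_2\le\eps$ we get $V^TPV\succeq C^2\succ0$. As in the analysis of block Lanczos~\cite{Saad}, we choose vectors in $\U$ whose components along $V$ form a diagonal matrix:
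\[
 Q_0=PV(V^TPV)^{-1}C=\begin{bmatrix}C\\ H_0S\end{bmatrix}.
\]
This defines $H_0$, and $\norm{H_0}_2\le1$ because $Q_0^TQ_0=C(V^TPV)^{-1}C\preceq I$. Now set
\[
 Q=p(A)Q_0\,p(\Lambda)^{-1}=\begin{bmatrix}C\\ HS\end{bmatrix},\qquad H=p(M)H_0\,p(\Lambda)^{-1},\qquad Y=Q\Lambda Q^T .
\]
The columns of $Q$ and $Y$ lie in $\K_d$. Since $\norm{p(M)}_2\le p(\eps)$, we have $\norm{H}_2\le1$, hence $\norm{Q}_2\le1$. Moreover $\norm{H\Lambda^{1/2}}_2\le\sqrt{\zeta_1+\eps}$ by~\eqref{eq:growth}.

We need three estimates for $Y$. Using $S\Lambda=\eps I$, we find
\[
 Y-X=\eps\begin{bmatrix}I&\\&H\end{bmatrix}\begin{bmatrix}-S&C\\C&S\end{bmatrix}\begin{bmatrix}I&\\&H\end{bmatrix}^T-\begin{bmatrix}0&\\&\Pp(M)\end{bmatrix}.
\]
The middle factor is orthogonal, so
\begin{equation}\label{eq:Y1}
 \norm{Y-X}_2\le2\eps .
\end{equation}
Next, $N=\diag(0,\Pp(-M))$ and the lower block of $Q\Lambda$ is $\eps H$, so
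\begin{equation}\label{eq:Y2}
 \norm{N^{1/2}Y}_2\le\eps\,\norm{\Pp(-M)^{1/2}p(M)}_2\le\frac{\eps\sqrt\mu}{2d+1}=\omega_d^{3/2}.
\end{equation}
Finally, the first block column of $Y-X$ is $\eps\bigl[\begin{smallmatrix}-S\\HC\end{smallmatrix}\bigr]$, the second has norm at most $2\eps$, and $\norm{S\Lambda^{1/2}}_2\le\sqrt\eps$. Hence
\begin{equation}\label{eq:Y3}
\begin{aligned}
 \norm{(Y-X)Y^{1/2}}_2&=\norm{(Y-X)Q\Lambda^{1/2}}_2\\
 &\le\eps\bigl(\sqrt\eps+\sqrt{\zeta_1+\eps}\bigr)+2\eps\sqrt\eps\le4\eps\sqrt{\zeta_1+\eps}.
\end{aligned}
\end{equation}

Write $P_dAP_d=B+F$ with $B=Y-P_dNP_d$ and $F=P_d(X-Y)P_d$. Lemma~\ref{lem:cubic} and~\eqref{eq:Y2} give $\norm{Y-\Pp(B)}_2\le\omega_d$. In particular $\Pp(B)\preceq Y+\omega_dI$, so~\eqref{eq:Y1} and~\eqref{eq:Y3} yield
\[
 \norm{F\,\Pp(B)F}_2\le16\eps^2(\zeta_1+\eps)+4\eps^2\omega_d .
\]
Thus Lemma~\ref{lem:kato} applies with $\delta=2\eps$ and $s=4(\zeta_1+\eps)+\omega_d$. With $\rho=\omega_d/\eps$ we have $\zeta_1\le\pi^2\rho^3\eps$, so $s/\delta\le20(1+\rho)^3$. Altogether,
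\begin{align*}
 \norm{X-\Xh_d}_2&\le\norm{X-Y}_2+\norm{Y-\Pp(B)}_2+\norm{\Pp(B)-\Pp(B+F)}_2\\
 &\le2\eps+\omega_d+\eps\Bigl(8+\frac4\pi\log20+\frac{12}\pi\log(1+\rho)\Bigr),
\end{align*}
which implies~\eqref{eq:krylov}.
\end{proof}

\subsection{When any algorithm is allowed}

Consider an algorithm that is given $\U$ and accesses $A$ in $d+1$ rounds. In each round it chooses up to $b$ vectors, which we call queries, and receives their products with $A$. The queries and the output may depend on all earlier answers and on random choices, and all other computation is free. This covers refined, harmonic, Nystr\"om and randomized extraction from $\K_d$.

Following~\cite{NSW}, we call the algorithm \emph{one-sided} if it always returns $0$ when $A\prec0$. Rayleigh--Ritz is one-sided, and so is every method with a guaranteed error bound that vanishes when $E=0$.

\begin{theorem}\label{thm:lower}
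Fix $\mu,\eps,\eta>0$ and integers $d\ge0$, $b\ge1$. There is a dimension $n$ such that the following holds for every one-dimensional $\U\subset\mathbb R^n$ and every algorithm as above. Call $A\in\Sym^n$ admissible if $\norm{N}_2=\mu$ and $\norm{E}_2\le\eps$.
\begin{enumerate}
\item[(i)] If the algorithm is one-sided, then on some admissible $A$ its error in the spectral norm is at least $\max(\eps,\omega_d)$ with probability at least $1-\eta$.
\item[(ii)] In any case, on some admissible $A$ its error is at least $\frac16\max(\eps,\omega_d)$ with probability at least $\frac12-\eta$.
\end{enumerate}
\end{theorem}

The proof combines three known devices: extremal measures at Chebyshev points~\cite{Nem}, the reduction of adaptive algorithms to block Krylov methods by a random rotation~\cite{Chewi}, and the observation that a one-sided method needs a witness~\cite{NSW}.

\begin{proof}
Let $m=2d+1$ in case (i) and $m=4d+4$ in case (ii), and put $\lambda=\max\bigl(\eps,(\mu\eps^2/m^2)^{1/3}\bigr)$.

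We begin with two measures that have the same moments. For small $\kappa>0$, let $x_0>\dots>x_m$ be the Chebyshev extreme points of $[-\mu,-\kappa]$, and let $\ell_j$ be the value at $\lambda$ of the $j$th Lagrange basis polynomial for these points. Then $\ell_j$ has sign $(-1)^j$, and
\[
 \sum_j\ell_j=1,\qquad\sum_j|\ell_j|=T:=T_m\Bigl(1+2\,\frac{\lambda+\kappa}{\mu-\kappa}\Bigr),
\]
where $T_m$ is the Chebyshev polynomial. Since interpolation is exact up to degree $m$, the probability measures
\[
 \sigma_0=\frac2{T+1}\sum_{j\text{ even}}\ell_j\,\delta_{x_j},\qquad
 \sigma_1=\frac2{T+1}\Bigl(\delta_\lambda+\sum_{j\text{ odd}}|\ell_j|\,\delta_{x_j}\Bigr)
\]
have the same moments of orders $0,\dots,m$.

Let $J_0=\diag(-\mu,x_0,\dots,x_m)$ and $J_1=\diag(\lambda,x_0,\dots,x_m)$. Fix distinct $c_0,\dots,c_{2d+2}\in(-\mu,0)$ and, for a large integer $\nu$, put
\[
 B_i=\diag(J_i,c_0I_\nu,\dots,c_{2d+2}I_\nu)\in\Sym^n\qquad(i=0,1).
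\]
Let $v_i$ be a unit vector, supported on the first block, whose spectral measure for $B_i$ is $\sigma_i$. Let $u$ be a unit vector spanning $\U$, and take $A=O^TB_iO$, with $O$ uniformly distributed among the orthogonal matrices satisfying $Ou=v_i$. For $i=0$ we have $X=0$. For $i=1$ we have $\norm{X}_2=\lambda$ and $\norm{E}_2=\lambda\sqrt{(T-1)/(T+1)}$. As $\kappa\to0$, this tends to
\[
 \lambda\tanh\bigl(m\operatorname{arsinh}\sqrt{\lambda/\mu}\bigr)<\lambda\min\bigl(1,m\sqrt{\lambda/\mu}\bigr)=\eps .
\]
So we may fix $\kappa$ such that all these matrices are admissible. By averaging, it suffices to prove the claims for random $O$.

Next we sample $O$ as the algorithm runs. Let $g_0=v_i$, and let $g_1,\dots,g_L$ be independent standard Gaussian vectors, where $L=b(d+1)$. At any moment $O$ has been defined on a subspace $\mathcal S$, initially $\U$, and its restriction to $\mathcal S^\perp$ is a uniformly random isometry onto $(O\mathcal S)^\perp$. In each round we do the following.
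\begin{itemize}
\item For each query $q\notin\mathcal S$ in turn, we extend $O$ by mapping the normalized component of $q$ in $\mathcal S^\perp$ to the normalized component in $(O\mathcal S)^\perp$ of an unused Gaussian vector.
\item Then, for each query with $B_iOq\notin O\mathcal S$ in turn, we extend $O^T$ by mapping the normalized component of $B_iOq$ in $(O\mathcal S)^\perp$ to a uniformly random unit vector in $\mathcal S^\perp$.
\end{itemize}
This produces the answers $O^TB_iOq$ with the correct joint distribution. By induction on the rounds, every query satisfies
\begin{equation}\label{eq:span}
 Oq\in\operatorname{span}\{B_i^sg_a:\ 0\le s\le d,\ 0\le a\le L\}.
\end{equation}
Moreover, the procedure uses $B_i$ and the $g_a$ only through the inner products
\[
 \Gamma_i=\bigl(g_a^TB_i^sg_{a'}\bigr)_{0\le s\le2d+2,\ 0\le a,a'\le L}.
\]

For (i), take $i=1$ and consider the matrix with entries $g_a^TB_1^{s+s'+1}g_{a'}$, indexed by $(a,s)$ and $(a',s')$ with $s,s'\le d$. Rescale $g_1,\dots,g_L$ by $\nu^{-1/2}$. As $\nu\to\infty$, this matrix converges in probability to a block diagonal matrix with blocks
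\[
 \Bigl[\int x^{s+s'+1}d\sigma_1\Bigr]=\Bigl[\int x^{s+s'+1}d\sigma_0\Bigr]\quad(a=0),\qquad\Bigl[\sum_jc_j^{s+s'+1}\Bigr]\quad(a\ge1).
\]
Each block is negative definite, since it comes from a measure on $(-\infty,0)$ with at least $d+1$ atoms. By~\eqref{eq:span}, for large $\nu$ the matrix $A$ is negative definite on the span of the queries with probability at least $1-\eta$. On this event, let $P'$ be the orthogonal projector onto that span. For large $\gamma$, the matrix $A-\gamma(I-P')$ is negative definite and gives the same answers as $A$. A one-sided algorithm must then return $0$, and its error is $\lambda=\max(\eps,\omega_d)$.

For (ii), we show that the laws of $\Gamma_0$ and $\Gamma_1$ approach each other in total variation. The entries with $a=a'=0$ agree. The entries with $a=0<a'$ are centered Gaussian, with covariances given by moments of $\sigma_i$ of order at most $4d+4=m$. We can therefore couple the first blocks of the Gaussian vectors, independently of $\nu$, so that these entries agree too. Conditionally on the first blocks, the remaining entries form the $L\times L$ matrices
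\[
 \Delta_{i,s}+\sum_{j=0}^{2d+2}c_j^s\,\Omega_j\qquad(0\le s\le2d+2),
\]
where the $\Delta_{i,s}$ are fixed and the $\Omega_j$ are independent Wishart matrices with $\nu$ degrees of freedom. The Vandermonde matrix $[c_j^s]$ is invertible, so changing $i$ amounts to translating each $\Omega_j$ by a fixed symmetric matrix $\Delta$. This changes the logarithm of the Wishart density by
\[
 \tfrac12(\nu-L-1)\log\det(I+\Omega_j^{-1}\Delta)-\tfrac12\tr\Delta ,
\]
which tends to zero in probability because $\Omega_j/\nu\to I$. Hence the conditional total variation distance tends to zero, and by dominated convergence so does the unconditional one.

For large $\nu$, the probability that the output has spectral norm at least $\lambda/2$ thus differs by at most $\eta$ between $i=0$ and $i=1$. This event forces an error of at least $\lambda/2$ when $i=0$, and its complement does so when $i=1$. Finally, $m\le4(2d+1)$ gives $\lambda/2\ge\frac16\max(\eps,\omega_d)$.
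\end{proof}

Together, Theorems~\ref{thm:krylov} and~\ref{thm:lower} show that Rayleigh--Ritz on $\K_d$ is optimal up to an absolute constant for all $\mu$, $\eps$ and $d$. Among one-sided methods its leading constant is optimal as well.

\section{Behaviour along an iteration}\label{sec:iter}

We now return to~\eqref{eq:gnr} and ask how large it can be for a subspace of given quality. Let $(\hat\lambda_i,\hat v_i)$ be the positive Ritz pairs and $r_i=A\hat v_i-\hat\lambda_i\hat v_i$. If only the pairs with $i\in\I$ are retained, the bound of~\cite{GNR} for the resulting approximation is
\[
 \bound(\I)=\Bigl(2\sum_{i\in\I}\norm{r_i}_2^2+\norm{\Pp(D_\I)}_F^2\Bigr)^{1/2},
\]
where $D_\I$ is the compression of $A$ to the orthogonal complement of the retained vectors. The idea of discarding pairs with large residuals is from~\cite[Lemma 4.1]{GNR}. The next theorem shows that it improves the worst-case exponent, and that a rule using only $\hat\lambda_i$ and $\norm{r_i}_2$ suffices. We write $e=\norm{X-\Xh}_F$; by~\eqref{eq:frob}, this is a higher order term in both bounds.

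\begin{theorem}\label{thm:bound}
Let $\I_{\rm all}$ index all positive Ritz pairs, and let $\I_*=\{i:\sqrt2\norm{r_i}_2\le\hat\lambda_i\}$. Then
\begin{align}
 \bound(\I_{\rm all})&\le\sqrt2\,(k\mu^2\eps_F)^{1/3}+\sqrt2\,\eps_F+e,\label{eq:third}\\
 \bound(\I_*)&\le(2k)^{1/4}(\mu\eps_F)^{1/2}+\sqrt2\,\eps_F+e.\label{eq:half}
\end{align}
\end{theorem}

\begin{proof}
Put $\eps_i=\norm{E\hat v_i}_2$ and $n_i=\hat v_i^TN\hat v_i$, and note that $\sum\eps_i^2\le\eps_F^2$. From $r_i=(I-P)(X-N)\hat v_i$ we get $\norm{r_i}_2\le\eps_i+\sqrt{\mu n_i}$. With $Y=PXP$ and $Z=PNP$ we have $Y\hat v_i=\hat\lambda_i\hat v_i+Z\hat v_i$. By Cauchy--Schwarz and~\eqref{eq:YZY},
\begin{equation}\label{eq:pair}
 (\hat\lambda_i+n_i)\,n_i\le\hat\lambda_in_i+\norm{Z\hat v_i}_2^2=\hat v_i^TZY\hat v_i\le\sqrt{\mu n_i}\;\eps_i .
\end{equation}
Thus $\sqrt{\mu n_i}\le(\mu^2\eps_i)^{1/3}$ and $\hat\lambda_i\sqrt{\mu n_i}\le\mu\eps_i$. It follows that
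\begin{equation}\label{eq:ri}
 \norm{r_i}_2\le\eps_i+(\mu^2\eps_i)^{1/3},\qquad
 \min\bigl(\sqrt2\norm{r_i}_2,\hat\lambda_i\bigr)\le\sqrt2\,\eps_i+(\sqrt2\,\mu\eps_i)^{1/2}.
\end{equation}
Since $A\preceq X$, monotonicity of eigenvalues bounds $\norm{\Pp(D_\I)}_F$ by the Frobenius norm of the same compression of $X$. The latter is at most $e+(\sum_{i\notin\I}\hat\lambda_i^2)^{1/2}$. Hence
\[
 \bound(\I)\le e+\Bigl(2\sum_{i\in\I}\norm{r_i}_2^2+\sum_{i\notin\I}\hat\lambda_i^2\Bigr)^{1/2}.
\]
Now insert~\eqref{eq:ri} and use the triangle inequality, together with $\sum\eps_i^{2/3}\le(k\eps_F)^{2/3}$ and $\sum\eps_i\le\sqrt k\,\eps_F$.
\end{proof}

\begin{example}
Take $k$ copies of Example~\ref{ex:two} and let $\theta\to0$. For $\lambda=(1+\theta)\mu\tan^2\theta$, the Ritz values are positive, $\norm{r_i}_2\sim\mu\theta$ and $\eps_F\sim\sqrt k\,\mu\theta^3$. Both sides of~\eqref{eq:third} are then asymptotic to $\sqrt{2k}\,\mu\theta$.

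For $\lambda=\sqrt2\,\mu\theta$ we have $\hat\lambda_i\sim\sqrt2\norm{r_i}_2\sim\lambda$ and $\eps_F\sim\sqrt{2k}\,\mu\theta^2$. Interlacing gives $\norm{\Pp(D_\I)}_F^2\ge\sum_{i\notin\I}\hat\lambda_i^2$. So $\bound(\I)\ge(1-o(1))(2k)^{1/4}(\mu\eps_F)^{1/2}$ for \emph{every} $\I$, and no rule for discarding pairs improves the leading term of~\eqref{eq:half}.
\end{example}

Finally, we quantify the almost monotone convergence of the true error observed in~\cite[\S4]{GNR}. The hypothesis below holds for the Lanczos method, and for thick-restart Lanczos and LOBPCG when all positive Ritz vectors are kept.

\begin{theorem}\label{thm:mono}
Let $\U_0,\U_1,\dots$ be subspaces, each containing the positive Ritz vectors of its predecessor. Let $e_j$ be the error, in the Frobenius norm, of the Rayleigh--Ritz approximation to $X$ from $\U_j$. Then, for every $j$,
\begin{equation}\label{eq:mono}
 e_j^2\le e_0^2+2\,(k/27)^{1/4}\mu^{1/2}e_0^{3/2}.
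\end{equation}
\end{theorem}

\begin{proof}
Every Rayleigh--Ritz approximation satisfies $\tr(A\Xh)=\norm{\Xh}_F^2$, and hence
\[
 \norm{X-\Xh}_F^2+2\tr(N\Xh)=\norm{X}_F^2-\norm{\Xh}_F^2 .
\]
By interlacing, the right side does not increase with $j$. Since $\tr(N\Xh)\ge0$ at every step, we obtain $e_j^2\le e_0^2+2\tr(N\Xh)$, where $\Xh=\Vh\Lh\Vh^T$ now comes from $\U_0$.

Put $a=\norm{\Vh^TN\Vh}_F$ and $c=\norm{\Vh_\perp^TX\Vh}_F$. These are the norms of the $(1,1)$ and $(2,1)$ blocks of $X-\Xh$ in the basis $[\Vh\ \Vh_\perp]$, so $a^2+2c^2\le e_0^2$. Apply~\eqref{eq:pair} with the range of $\Vh$ as trial subspace, for which $\sum\eps_i^2=c^2$. As $\sum n_i\le\sqrt k\,a$, we get
\[
 \tr(N\Xh)=\sum\hat\lambda_in_i\le\sqrt\mu\sum\eps_i\sqrt{n_i}\le\sqrt\mu\,(k\,a^2c^4)^{1/4}.
\]
The arithmetic--geometric mean inequality gives $a^2c^4\le e_0^6/27$, which proves~\eqref{eq:mono}.
\end{proof}

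An error $e_0$ can thus grow to at most order $e_0^{3/4}$, however many restarts follow. This growth does occur, with the stated constant.

\begin{example}
Let $A=\diag(\theta,0,-1)$ with $0<\theta<1$. For $z\in\mathbb R^2$, the vector $v(z)=[1\ \ \sqrt\theta z_1\ \ \theta z_2]^T$ has Rayleigh quotient $\theta-\theta^2\phi(z)$, where
\[
 \phi(z)=\frac{z_1^2+(1+\theta)z_2^2}{1+\theta z_1^2+\theta^2z_2^2}\ \ge\ \frac{\norm{z}_2^2}{1+\theta\norm{z}_2^2}.
\]
A line in the $z$-plane spans a two-dimensional trial subspace, whose leading Ritz vector minimizes $\phi$ on the line. As $\theta\to0$, the function $\phi$ tends to $\norm{z}_2^2$ locally uniformly, and the lower bound keeps the minimizer bounded. The minimizer therefore tends to the point of the line nearest the origin.

Let $\U_0$ be spanned by $v(0,1)$, so that $e_0^2\sim3\theta^4$. Fix $m\ge2$ and $\psi=\pi/(2m)$. For $j=1,\dots,m$, let $\U_j$ correspond to the line through the current Ritz point with direction $(\cos j\psi,-\sin j\psi)$. The $j$th Ritz point tends to $\cos^j\psi\,(\sin j\psi,\cos j\psi)$, and so $e_m^2\sim2\theta^3\cos^{2m}\psi$. The right side of~\eqref{eq:mono} is asymptotic to $2\theta^3$, and $\cos^{2m}\psi\to1$ as $m\to\infty$. Scaling and direct sums give sharpness for every $\mu$ and $k$.
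\end{example}

\end{document}
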